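# Classifying the Finite Reductions between Hermitian Eigendecompositions over Real Algebras with Involution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutin has shown that the symmetric eigendecomposition, the singular value decomposition and the real Jordan form are instances of one problem, the Hermitian eigendecomposition over a $*$-algebra. This paper asks when a solver for one instance yields a solver for another. A reduction is a halting program in exact real arithmetic, with square roots, comparisons and limits taken by infinitesimals, that calls the given solver finitely often.

We decide this for all finite-dimensional real $*$-algebras. The radical plays no part; what matters is the number of eigenvalues and how complex conjugation permutes them. Symmetric eigendecompositions of unrestricted order find the roots of a real polynomial exactly when complex conjugation lies in the largest normal $2$-subgroup of its Galois group. So they cannot find the eigenvalues of a general $3\times3$ matrix. For matrices of order at least $3$ that are self-adjoint for an indefinite form, the Witt index cannot be lowered by any increase of the order, except in the signatures $(2,2)$ and $(3,3)$. The usual doublings of the order, from complex to real matrices and from quaternionic to complex ones, are optimal from the orders $5$ and $3$ respectively.

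We also classify the reductions that take a bounded number of steps, use no limits, and find the eigenvalues only to a prescribed relative accuracy. They are governed by a set of primes attached to each algebra.

## 1 Introduction

Gutin's thesis [9] presents many matrix decompositions as the eigendecomposition of a Hermitian matrix over a suitable $*$-algebra. Some of them are related more closely still. The singular value decomposition (SVD) can be read from a symmetric eigendecomposition, and the QR, $LU$ and Bruhat factorisations follow from it by limits [9, Section 4.11]. The real Jordan form is the Hermitian eigendecomposition over the split-complex numbers, but it does not appear in that chain. Could it be added? More generally, given a routine for the Hermitian eigendecomposition over one $*$-algebra, over which other $*$-algebras can we compute it?

The outcome is a complete answer in terms of the vertex types, sizes and signatures in Gutin's structure theorem. The arrows of the quiver and the relations do not enter. The Jordan form cannot be added to the chain, and infinitely many inequivalent problems lie between it and the symmetric eigendecomposition.

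Section 1.1 defines the reductions and Section 1.2 states the results. Section 1.3 gives two examples, Section 1.4 discusses related work, and Section 1.5 outlines the proofs.

### 1.1 Problems, Programs and Reductions

A *$*$-algebra* is here a non-zero finite-dimensional associative real algebra with a unit and an $\mathbb R$-linear involution. Matrices of a fixed order over a $*$-algebra again form one, so we treat the order as part of the algebra. The *eigenvalues* of an element are the complex roots of its minimal polynomial over $\mathbb R$.

**Definition 1.1.** Let $H=H^*\in A$. A non-zero self-adjoint idempotent that commutes with $H$ *splits* if it is the sum of two orthogonal idempotents with these properties. A *Hermitian eigendecomposition* of $H$ is a decomposition $1=e_1+\dots+e_r$ into orthogonal idempotents of this kind, none of which splits.

This is the basis-free form of the definition in [9]; the blocks are the $e_jHe_j$. For a real symmetric matrix, normalising a non-zero column of each $e_j$ gives an orthonormal eigenbasis.

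**Definition 1.2.** A *program* works with real numbers and has finitely many real constants. It may use the four arithmetic operations, square roots of non-negative numbers, comparisons and loops, and also:

1. *calls*: it submits a Hermitian element of an algebra from a given family $\mathcal B$, in coordinates, and receives a Hermitian eigendecomposition;
2. *auto-limits* [9, Proposition 4.7]: it passes from its current real closed field $R$ to the field $R\{\{\varepsilon\}\}$ of Puiseux series, computes there, calls included, and returns to $R$ with the constant terms of finite results. Auto-limits may be nested.

We say that $A$ *reduces to* $\mathcal B$ if some program halts with a Hermitian eigendecomposition of every Hermitian element of $A$, whichever valid answers its calls receive.

The last clause stops a solver from hiding information in a non-unique answer. Programs can perform the seven operations of [9] over the ten vertex algebras, where $*$-square roots need only real square roots. Unrestricted $*$-square roots in an arbitrary algebra are not included.

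By [9, Lemma 5.12 and Theorem 5.16], $A/\operatorname{rad}(A)$ is a product of *factors* $M_{n,\eta}(K)$, one for each orbit of vertices of the doubly-signed quiver of $A$. Here $K$ is one of the ten algebras of [9, Table 5.1], $\eta$ is a diagonal matrix of signs, and the involution is $X\mapsto\eta X^*\eta$. For three types, the *signature types*, the signs matter; we write the signature as $(n-q,q)$ with $q\le n/2$, and call $q$ the *Witt index*. For the other seven, all choices of $\eta$ give isomorphic algebras.

Table 1 assigns to each factor one of three *model problems*:

- $\mathsf R(n,q)$: find the roots of a real polynomial of degree at most $n$ with at most $2q$ non-real roots, counted with multiplicity;
- $\mathsf C(n)$: find the roots of a complex polynomial of degree at most $n$;
- $\mathsf H(n)$: find the eigenvalues of a quaternionic matrix of order at most $n$.

*Table 1. The model problem of a factor $M_{n,\eta}(K)$.*

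| Type of $K$ | Hermitian elements | Model |
|---|---|---|
| $(\mathbb R,+)$, $(\mathbb C,\mathrm u)$, $(\mathbb H,-)$ | matrices self-adjoint for a form of signature $(n-q,q)$ | $\mathsf R(n,q)$ |
| $(\mathbb R,0)$, $(\mathbb R,-)$ | all real matrices; real skew-Hamiltonian matrices of order $2n$ | $\mathsf R(n,\lfloor n/2\rfloor)$ |
| $(\mathbb C,0)$, $(\mathbb C,+)$, $(\mathbb C,-)$ | all complex matrices; complex symmetric ones; complex skew-Hamiltonian ones of order $2n$ | $\mathsf C(n)$ |
| $(\mathbb H,0)$, $(\mathbb H,+)$ | all quaternionic matrices; those self-adjoint for a skew-Hermitian form | $\mathsf H(n)$ |

### 1.2 Three Outcomes

The first result concerns a single polynomial. We write $O_2(G)$ for the largest normal $2$-subgroup of a finite group $G$.

**Theorem A (The reach of the symmetric eigendecomposition).** *Let $k\subseteq\mathbb R$ be a field, let $f\in k[x]$ be non-zero with Galois group $G$, and let $c\in G$ be complex conjugation. The following are equivalent.*

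1. *A program with constants in $k$, calling the eigendecomposition of real symmetric matrices of any orders, computes all roots of $f$.*
2. *$c\in O_2(G)$.*
3. *No element $g\ne1$ of odd order satisfies $cgc=g^{-1}$.*

*If $f$ is irreducible of odd degree, they hold exactly when all its roots are real.*

Calls to the SVD add nothing, since an SVD of $W$ is obtained from an eigendecomposition of $W^TW$ by square roots.

For the classification we use the following *elementary problems*:

- $\mathsf P(n,s)$, for $n=3$ or $n\ge5$, and $0\le2s<n$: find the roots of a square-free real polynomial of degree $n$ with exactly $s$ pairs of non-real roots;
- $\mathsf C(n)$ for $n\ge5$, and $\mathsf H(n)$ for $n\ge4$.

Table 2 attaches to each model a set $\sigma$ of elementary problems and an integer $\nu$. Let $\sigma(A)$ be the union of these sets over the factors of $A$, and $\nu(A)$ the maximum of these integers. For a family $\mathcal B$, let $\sigma(\mathcal B)$ be the union over its members.

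*Table 2. The invariants of the models. Only elementary problems are meant in the middle column.*

| Model | $\sigma$ | $\nu$ |
|---|---|---|
| $\mathsf R(N,Q)$ | $\mathsf P(n,s)$ with $n\le N$, $s\le Q$; $\mathsf C(n)$ and $\mathsf H(n)$ with $n\le Q$ | $\min(N,2Q+1)$ |
| $\mathsf C(N)$ | $\mathsf P(n,s)$ and $\mathsf C(n)$ with $n\le N$; $\mathsf H(n)$ with $2n\le N$ | $N$ |
| $\mathsf H(N)$ | $\mathsf P(n,s)$, $\mathsf C(n)$ and $\mathsf H(n)$ with $n\le N$; also $\mathsf P(3,0)$ if $N\ge2$, and $\mathsf P(5,1)$, $\mathsf P(6,1)$ if $N\ge3$ | $N$ |

**Theorem B (Exact reductions).** *A $*$-algebra $A$ reduces to a finite or countable family $\mathcal B$ of $*$-algebras if and only if $\sigma(A)\subseteq\sigma(\mathcal B)$. In that case there is a reduction without auto-limits.*

**Corollary 1.3.**

1. *$A$ and $A/\operatorname{rad}(A)$ reduce to each other.*
2. *Let $n\ge3$ and $1\le q\le n/2$. The problem of signature $(n-q,q)$ reduces to the family of all problems of signature type with Witt index less than $q$ if and only if the signature is $(2,2)$ or $(3,3)$.*
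3. *For $n\ge5$, the problem for all complex matrices of order $n$ reduces to that for all real matrices of order $N$ if and only if $N\ge2n$.*
4. *For $n\ge3$, the problem for all quaternionic matrices of order $n$ reduces to that for all complex matrices of order $N$ if and only if $N\ge2n$.*

Part (1) holds for wild quivers as well as tame ones. Parts (2) to (4) allow any number of calls, each depending on the earlier answers.

The third result drops exactness. A program is *bounded* if it takes no auto-limits and its number of steps has a bound independent of the input. A call counts as one step.

**Theorem C (Approximate reductions).** *For $*$-algebras $A$ and $B$, the following are equivalent.*

1. *Every odd prime $p\le\nu(A)$ satisfies $p\le\nu(B)$.*
2. *For every $\delta\in(0,1)$, some bounded program with calls to $B$ finds the eigenvalues of every Hermitian element of $A$ to relative accuracy $\delta$. That is, it returns a list in which every eigenvalue $\lambda$ has an entry $z$ with $|z-\lambda|\le\delta|\lambda|$, and every entry is this close to some eigenvalue.*
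3. *Some bounded program with calls to $B$ finds the spectral radius of every Hermitian element of $A$ to within a constant factor.*

Thus no bounded number of SVDs, arithmetic operations and square roots estimates the spectral radius of all $3\times3$ matrices to within a fixed factor. The approximate classification is coarser than the exact one. At order $9$, Witt index $4$ reduces to Witt index $3$ approximately, because $9$ is not prime, but not exactly.

### 1.3 Two Examples

**A matrix out of reach of the SVD.** The companion matrix of $x^3-2$ has the eigenvalue $\sqrt[3]2$. A symmetric eigendecomposition adjoins all roots of a polynomial whose roots are real, so it makes a Galois extension inside $\mathbb R$. At the first step at which $x^3-2$ acquired a root, it would acquire all three, and two of them are not real.

**Quaternions and Lorentzian forms.** A general quaternionic $3\times3$ matrix has six eigenvalues, on which complex conjugation acts as three transpositions. An outer automorphism of $S_6$ turns these into one transposition. So there is another sextic with the same splitting field and only one pair of non-real roots, and it is the characteristic polynomial of a self-adjoint matrix of signature $(5,1)$. Hence the number of non-real eigenvalues can decrease under a reduction. Section 5 limits this to small orders.

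### 1.4 Related Work and the State of the Art

**Galois theory and eigenvalues.** The theorem of Abel and Ruffini is the standard reason why eigenvalue algorithms iterate [17, Lecture 25]. The classical comparison of composition factors also shows that the general equation of degree $n\ge5$ cannot be solved through equations of lower degree. Resolvent degree [5] studies reductions between algebraic problems over $\mathbb C$. These theories do not separate symmetric from non-symmetric matrices, whose generic Galois groups agree.

**Real constructions.** Reality enters in the *casus irreducibilis* and its generalisations [11], which limit what real radicals can do. Gleason [7] proved that an angle trisector solves an irreducible real cubic exactly when its roots are real. This is essentially the cubic case of Theorem A and is the closest earlier result that we know. Theorem A itself is a short deduction from Galois theory and a theorem of Baer.

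**Structured matrices.** The bound on non-real eigenvalues by the Witt index is classical [8], as are the complex representation of quaternionic matrices [18] and the realisation of real-rooted polynomials by symmetric matrices [6]. The case $\nu(B)=1$ of the obstruction in Theorem C is Rellich's observation that real eigenvalues have no fractional exponents [13].

**Permutation groups.** Kovács and Praeger [15] showed that the minimal degree of a group does not increase on passing to a quotient without non-trivial abelian normal subgroups. Lemma 5.2 is a special case in that spirit, and Lemma 5.3 gives an analogue for the support of one involution. General bounds on fixed points appear in [2]; our argument does not need the classification of finite simple groups.

**Backward error.** Colbrook [3] computes an exact eigensystem of a nearby matrix by real arithmetic and comparisons. This is compatible with Theorems B and C, which concern the eigenvalues of the given matrix.

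### 1.5 Contributions and Outline

*Section 2* removes the radical and replaces each factor by its model. *Section 3* shows that auto-limits stay inside suitable fields, and proves Theorem A. *Section 4* constructs the reductions of Theorem B, and *Section 5* shows that there are no others. *Section 6* proves Theorem C. We use quantifier elimination and transfer for real closed fields, and the Newton–Puiseux theorem, as in [1].

## 2 From $*$-Algebras to Polynomials

This section restates the problems in terms of fields. Its main result is Proposition 2.3.

For each $*$-algebra fix a basis and a $*$-homomorphism onto the product of its factors, with the radical as kernel. Its *constants* are the finitely many real numbers that describe the unit, the product, the involution and this homomorphism.

Let $R\supseteq\mathbb R$ be real closed; the words real and complex then refer to $R$ and $R(i)$. A subfield $F\subseteq R$ is *Euclidean* if it contains the square roots of its positive elements. In this section $F$ is Euclidean and contains the constants of the algebras concerned. We say that $F$ *solves* a problem if every instance with coordinates in $F$ has an answer, valid over $R$, with coordinates in $F$. For a polynomial, this means that it splits over $F(i)$. To solve $A$ is to solve the Hermitian eigendecomposition over $A$.

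**Lemma 2.1.** *From a Hermitian element $H$ of a factor, a fixed sequence of arithmetic operations computes an instance of the model problem whose roots, together with their conjugates, are the eigenvalues of $H$.*

*Proof.* For the types $(\mathbb R,0)$, $(\mathbb C,0)$ and $(\mathbb H,0)$, replace $H$ by its first component. For $(\mathbb H,0)$ and $(\mathbb H,+)$, the instance is the matrix itself. For the three types with sign $-$, the involution is symplectic, so the reduced characteristic polynomial is the square of a monic polynomial of degree $n$ [14, Proposition 2.9], which we take. In the remaining cases take the characteristic polynomial; for $(\mathbb C,\mathrm u)$ it is real.

For a signature type, $H$ is self-adjoint for a complex Hermitian form of Witt index $q$, or $2q$ for $(\mathbb H,-)$. The generalised eigenspaces of $\lambda$ and $\mu$ are orthogonal unless $\lambda=\bar\mu$. Those with $\operatorname{Im}\lambda>0$ therefore span a totally isotropic subspace, and our polynomial has at most $q$ roots in the upper half-plane. ∎

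Let $e\ne0$ be a self-adjoint idempotent commuting with $H$. For $z\in eAe$, let $\tau(z)$ be the trace of left multiplication by $z$ on $eAe$, divided by $\dim eAe$. Put
$$Z_e=\{z\in eAe: z^*=z,\ zH=Hz\},\qquad v(z)=\tau(z^2)-\tau(z)^2 .$$

**Lemma 2.2.** *Let $z\in Z_e$ have minimal polynomial $m$ in the algebra $eAe$.*

1. *If $m$ is a power of an irreducible real polynomial with roots $\lambda,\bar\lambda$, then $\tau(z)=\operatorname{Re}\lambda$ and $v(z)=-(\operatorname{Im}\lambda)^2$. Otherwise $e$ splits into two polynomials in $z$.*
2. *The idempotent $e$ splits if and only if the quadratic form $v$ takes a positive value on $Z_e$.*

*Proof.* (1) In the first case, left multiplication by $z$ has only the eigenvalues $\lambda$ and $\bar\lambda$, with equal multiplicities. This gives both formulas. Otherwise $m$ is a product of two coprime non-constant real polynomials, and the Chinese remainder theorem gives two idempotents with sum $e$. They are real polynomials in $z$, so they lie in $Z_e$.

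(2) If $v(z)>0$, then $e$ splits by (1). If $e=e'+e''$ is a splitting, then $0<\tau(e')<1$, so $v(e')>0$. ∎

**Proposition 2.3.** *If $F$ solves the models of all factors of $A$, then it solves $A$. For $R=\mathbb R$ the converse holds.*

*Proof.* Let $H$ have coordinates in $F$, and start with $e=1$. If a current idempotent $e$ splits over $R$, diagonalising $v$ over $F$ yields $z\in Z_e$ over $F$ with $v(z)>0$. The radical is nilpotent, so the roots of $m$ are eigenvalues of the images of $z$ in the factors. By Lemma 2.1 they lie in $F(i)$. Hence the splitting of Lemma 2.2(1) is defined over $F$. After fewer than $\dim A$ steps no idempotent splits.

Conversely, let $F\subseteq\mathbb R$ solve $A$. A Hermitian element of a factor over $F$ lifts to a Hermitian $H\in A$ over $F$. Applying Lemma 2.2(1) to the blocks $e_jH$ shows that its eigenvalues lie in $F(i)$. It remains to realise each instance of the model by such an element.

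For $(\mathbb H,0)$ this is immediate. Every factor with model $\mathsf R(n,q)$ contains $M_{n,\eta}(\mathbb R)$ with Witt index $q$, and every factor with model $\mathsf C(n)$ contains $M_n(\mathbb C)$ with the transpose. These inclusions are defined over $F$. So we need only treat the types $(\mathbb R,+)$, $(\mathbb C,+)$ and $(\mathbb H,+)$.

In the first two cases, multiply the square-free part of the given polynomial by new real linear factors over $F$ until it has degree $n$, and let $X$ be the companion matrix. In the third, let $X$ be the given matrix, padded with zeros. In each case $X$ is similar, over $\mathbb R$, to a Hermitian element:

- For $(\mathbb R,+)$, use real $1\times1$ blocks and at most $q$ blocks $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$, which are self-adjoint for $\operatorname{diag}(1,-1)$.
- For $(\mathbb C,+)$, use a diagonal matrix.
- For $(\mathbb H,+)$, $X$ is similar to a complex matrix [18], hence to a complex symmetric one [10, §4.4], and the involution $x\mapsto j^{-1}\bar xj$ fixes $\mathbb C$.

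Consider the linear equations $W^*=W$ and $WX=X^*W$. If $PXP^{-1}$ is Hermitian, then $P^*P$ is a real solution. Solutions over $F$ are dense, so there is an invertible one whose form has, in the real case, the same signature as that of $P^*P$. Over the Euclidean field $F$, this form can be diagonalised and normalised exactly as over $\mathbb R$; see the proof of [9, Lemma 5.12]. So $W=P_1^*P_1$ over $F$, and $P_1XP_1^{-1}$ is Hermitian. ∎

**Lemma 2.4.** *Let $\mathcal B$ be finite. Suppose that every Euclidean subfield of $\mathbb R$ that contains the constants and solves all members of $\mathcal B$ also solves $A$. Then $A$ reduces to $\mathcal B$ without auto-limits.*

*Proof.* Starting from the input and the constants, the program enumerates all numbers obtainable by arithmetic, square roots and calls. Whatever the answers, these numbers form a Euclidean field that solves $\mathcal B$, and hence $A$. The program tests each tuple of them for being a Hermitian eigendecomposition of the input. By quantifier elimination this takes finitely many comparisons, and some tuple passes. ∎

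## 3 Auto-Limits and Closed Fields

To rule out a reduction, we exhibit a field that no run of a program has to leave. This section shows that auto-limits do not leave it either.

The *class* of $\mathsf R(N,Q)$ or $\mathsf C(N)$ consists of the non-zero polynomials that are its instances. The class of $\mathsf H(N)$ consists of all non-zero real polynomials of degree at most $2N$ that are non-negative on the real line. It contains the reduced characteristic polynomials of quaternionic matrices of order at most $N$ [18].

A Euclidean subfield $F\subseteq R$ is *closed* for a model if every polynomial of the class with coefficients in $F(i)$ splits over $F(i)$. A closed field solves the model.

**Lemma 3.1.** *Let $g$ belong to one of the classes over $R\{\{\varepsilon\}\}$, and let $\lambda=\mu+a\varepsilon^r+\cdots$ be a root, where $\mu$ collects the terms of order less than $r$. Let $g_0(y)$ be the coefficient of the lowest power of $\varepsilon$ in $g(\mu+\varepsilon^ry)$. Then $g_0(a)=0$, and $g_0$ or $g_0\bar g_0$ belongs to the same class over $R$.*

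*Proof.* Factorise $g$. The roots of $g_0$, with multiplicity, are the constant terms of the finite quotients $(\lambda_j-\mu)/\varepsilon^r$, where $\lambda_j$ runs through the roots of $g$. This proves the first claim, and the second for $\mathsf C(N)$.

For the other classes, suppose first that $\mu$ is real. Then $g_0$ is real, its non-real roots come from non-real $\lambda_j$, and it is non-negative if $g$ is. So $g_0$ is in the class.

If $\mu$ is not real, every contributing $\operatorname{Im}\lambda_j$ has the sign of $\operatorname{Im}\mu$. Hence $\deg g_0\le Q$ for $\mathsf R(N,Q)$, and $\deg g_0\le N$ for $\mathsf H(N)$. Since $2Q\le N$ in the former case, $g_0\bar g_0$ is in the class. ∎

**Proposition 3.2.** *Let $F\subseteq\mathbb R$ be closed for the models of $\mathcal B$, and contain the constants of $\mathcal B$ and of a program. On any input from $F$, the calls can be answered so that the output lies in $F$.*

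*Proof.* We claim that if $F\subseteq R$ is closed, then so is $F\{\{\varepsilon\}\}\subseteq R\{\{\varepsilon\}\}$. It is Euclidean by the binomial series. Suppose that a root of a polynomial of the class over this field has a first coefficient $a$ outside $F(i)$. In Lemma 3.1, $g_0$ then has coefficients in $F(i)$, so it splits there, a contradiction.

By induction, all the fields $F\{\{\varepsilon_1\}\}\cdots\{\{\varepsilon_j\}\}$ are closed. By Proposition 2.3, each call can be answered in the current one. Taking constant terms maps each of these fields into its predecessor. ∎

*Proof of Theorem A.* Let $E$ be the splitting field of $f$. Let $k_\infty$ be the union of all finite towers $k=k_0\subseteq\dots\subseteq k_m\subseteq\mathbb R$ in which each step is a finite Galois extension. The compositum of two such towers is another, so $k_\infty$ is a field. It is closed for every $\mathsf R(N,0)$.

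If (1) holds, Proposition 3.2 gives $E\subseteq k_m(i)$ for some tower. Each of the groups $\operatorname{Gal}(Ek_j/k_j)\le G$ is normal in the preceding one, and the last is $\langle c\rangle$. So $\langle c\rangle$ is subnormal in $G$.

Conversely, let $\langle c\rangle$ be subnormal. Then $E\cap\mathbb R$ is the top of such a tower, each step of which splits a polynomial with real roots only. The roots of $f$ are thus reached from finitely many elements of $k$ by splitting finitely many such polynomials and taking a square root. By Proposition 2.3, the enumeration of Lemma 2.4 finds them.

A $2$-subgroup is subnormal exactly when it lies in $O_2(G)$, so (1) and (2) are equivalent. By Baer's theorem, an involution outside $O_2(G)$ inverts an element of odd prime order [12, Theorem 2.13]. If $c\in O_2(G)$ inverts $g$, then $g^2\in O_2(G)$, which forces $g=1$ when its order is odd. So (2) and (3) are equivalent.

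Finally, let $f$ be irreducible of odd degree. The orbits of $O_2(G)$ on the roots have a common length, which is a power of $2$ dividing the degree. Hence $O_2(G)=1$. ∎

## 4 The Reductions That Exist

This section shows that each model is equivalent to its set of elementary problems. Throughout, $F\subseteq\mathbb R$ is Euclidean, and "splits" means "splits over $F(i)$". We use two classical facts.

**(F1)** A square-free real quartic splits if its resolvent cubic does. That cubic has a pair of non-real roots if the quartic has exactly one such pair, and otherwise has three real roots.

**(F2)** A square-free quintic or sextic over $F$ with one non-real pair has the same splitting field as some square-free sextic over $F$ without real roots. Every sextic of the latter kind has the same splitting field as a square-free sextic with one non-real pair.

For (F2), embed the Galois group in $S_6$ and apply an outer automorphism, which exchanges transpositions with triple transpositions. Since $F$ is infinite, every action of the Galois group on six points is its action on the roots of a square-free sextic.

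**Lemma 4.1.** *Let $F$ solve $\mathsf H(m)$, and let $f\in F[x]$ be monic of degree $2m$ without real roots. If $m\le3$, or if $F$ solves $\mathsf R(2m-1,m-1)$, then $f$ splits.*

*Proof.* It suffices to write $f=P\bar P$ for a monic quaternionic polynomial $P$ over $F$. The companion matrix of $P$ then has reduced characteristic polynomial $f$.

Let $m\le3$ and $w=(1,x,\dots,x^m)^T$. For small $\delta>0$, the polynomial $f-\delta w^Tw$ is non-negative, hence a sum of two real squares. So $f=w^TWw$ for a positive definite $W$. The equation is linear in $W$, so by density $W$ can be taken over $F$. A Cholesky factorisation writes $f$ as a sum of $m+1\le4$ squares in $F[x]$. This gives $P$, after division by its leading coefficient, which has norm $1$.

In the second case $f'$ splits, so the minimum $\mu>0$ of $f$ lies in $F$. The polynomial $f-\mu$ is non-negative and has a repeated root. Its square-free part is an instance of $\mathsf R(2m-1,m-1)$, so $f-\mu=g\bar g$ with $g\in F(i)[x]$ monic. Take $P=g+\sqrt\mu\,j$. ∎

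**Proposition 4.2.** *$F$ solves a model if and only if it solves every elementary problem in its set $\sigma$.*

*Proof.* Let $F$ solve the model. Apart from the three extra entries in the last row, Table 2 follows by passing from a complex polynomial $g$ to $g\bar g$, from a polynomial to its companion matrix, or from a matrix to its reduced characteristic polynomial. The entries $\mathsf P(5,1)$ and $\mathsf P(6,1)$ follow from (F2) and Lemma 4.1.

For $\mathsf P(3,0)$, shift the cubic by a rational number so that its roots satisfy $y_1>0>y_2>y_3$. Choose square roots whose product is $\sqrt{y_1y_2y_3}\in F$. Euler's quartic has the roots $\pm\sqrt{y_1}\pm\sqrt{y_2}\pm\sqrt{y_3}$ with an even number of minus signs. Its coefficients lie in $F$ and none of its roots is real, so it splits by Lemma 4.1. Hence so does the cubic.

Conversely, let $F$ solve the elementary problems.

*The model $\mathsf R(N,Q)$.* We use induction on the degree $d\le N$, and may assume that the polynomial is square-free, with $s\le Q$ non-real pairs. The case $d\le2$ is trivial, and $d=4$ follows from (F1). The other cases with $2s<d$ are elementary problems in $\sigma$. If $d=2s=6$, use (F2) and $\mathsf P(6,1)$. If $d=2s\ge8$, use $\mathsf H(s)$, the induction hypothesis and Lemma 4.1.

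*The model $\mathsf C(N)$.* It is trivial for $N\le2$ and elementary for $N\ge5$. For $N=3,4$, the classical formulas need only square roots and complex cube roots. The modulus of a cube root comes from $\mathsf P(3,1)$, and the cosine of its argument from $\mathsf P(3,0)$.

*The model $\mathsf H(N)$.* It is elementary for $N\ge4$. In a non-negative polynomial, an irreducible factor with a real root has even multiplicity. So each irreducible factor has degree at most $N$, or has no real roots and degree at most $2N$. For $N\le3$, all of these split by (F1), (F2) and the problems in $\sigma$. ∎

## 5 Complex Conjugation as an Obstruction

This section completes the proof of Theorem B. The Galois group of a call may be much larger than the one it helps to resolve, so we must follow complex conjugation through a homomorphism of permutation groups.

We consider permutation groups $G$ of degree $d$, with a subgroup $T$ and a product $c$ of $s$ disjoint transpositions, of two kinds. In both, $n\ge5$.

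- **(a)** $G=S_n$, $T=A_n$ and $d=n$, where $2s<n$ or $s\ge4$.
- **(b)** $G=S_n\wr S_2$, $T=A_n\times A_n$, $d=2n$ and $s=n$, where $c$ exchanges corresponding points of the two copies of $\{1,\dots,n\}$.

The group $T$ is perfect, is minimal normal in $T\langle c\rangle$, and has trivial centraliser in $G$. So every non-trivial normal subgroup of a group between $T\langle c\rangle$ and $G$ contains $T$. We write $x^g=g^{-1}xg$.

### 5.1 Three Lemmas on Permutation Groups

**Lemma 5.1.** *If $T\langle c\rangle$ acts on a finite set and $T$ acts non-trivially, then $c$ has at least $s$ cycles of length $2$.*

*Proof.* In case (a) with $s\ge4$, we restrict to $A_{2s}\langle c\rangle$ and so assume $n=2s$. Pass to an orbit on which $T$ acts non-trivially. The action is then faithful, and no point stabiliser contains $T$. The case $s=0$ is empty.

Let $1\le s\le3$ in case (a). Then $p=2s+1\le n$ is prime, and $c$ inverts a $p$-cycle $x\in T$. In the given action $x$ has an orbit of length $p$. If $c$ fixed two of its points $y$ and $x^ky$, then $x^{-k}y=x^ky$, which is impossible. So $c$ moves at least $2s$ points.

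Let $s=4$ in case (a). Then $c$ is the central involution of a regular quaternion subgroup of $A_8$. A point moved by $c$ has trivial stabiliser in that subgroup, and $c$ moves all eight points of its orbit.

Now let $s\ge5$, and suppose that $c$ has fewer than $s$ cycles of length $2$. We choose a subgroup $D$ of $T$ that commutes with $c$. In case (b), it is the diagonal. In case (a), write $c=(1\,2)(3\,4)\cdots(n-1\;n)$, and let $D\cong2^{s-1}\rtimes A_s$ be generated by the products of an even number of these transpositions and by the even permutations of the $s$ pairs.

In both cases $D$ is perfect, and each of its non-trivial quotients has $A_s$ as a composition factor. So $D$ permutes the $2$-cycles of $c$ trivially. Being perfect, it then fixes every point moved by $c$. Thus, for every point stabiliser $Y$ and every $g\in T$,
$$c^g\in Y\quad\text{or}\quad D^g\subseteq Y. \tag{5.1}$$
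Choose $Y$ with $c\notin Y$, so that $D\subseteq Y$.

In case (a), take $g=(1\,3\,5)$, so that $c^g=(2\,3)(4\,5)(6\,1)(7\,8)\cdots$. By (5.1), $Y$ contains the conjugate of $(1\,2)(7\,8)\in D$ by $c^g$ or by $g$. These are $(6\,3)(7\,8)$ and $(2\,3)(7\,8)$. Multiplying by $(3\,4)(7\,8)\in D$ gives a $3$-cycle whose support is a pair together with one further point. The group $D$ is transitive on such triples, so $Y$ contains every $(1\,2\,j)$. Hence $Y\supseteq T$, a contradiction.

In case (b), take $g=(a,1)$ for a $3$-cycle $a$, so that $c^g=(a^{-1},a)c$. By (5.1), $Y$ contains the conjugate of $D$ by $c^g$ or by $g$. Both differ from $D$, because neither $a^2$ nor $a$ is central. The diagonal is maximal in $T$, so again $Y\supseteq T$. ∎

**Lemma 5.2.** *Let a subgroup of $\operatorname{Sym}(\Omega)$ map onto $T$. Then $|\Omega|\ge d$. If $|\Omega|<2n$, it contains a copy of $A_n$ with exactly one non-trivial orbit.*

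*Proof.* We may assume $|\Omega|<2n$. Let $\Gamma_1$ be a minimal subgroup that maps onto $T$. If $\Gamma_1$ moves $y$, then the stabiliser of $y$ maps onto a proper subgroup of $T$. The index of that subgroup is at least $n$ and divides the length of the orbit of $y$, so it equals that length. Hence the kernel fixes $y$.

It follows that $\Gamma_1\cong T$, with exactly one non-trivial orbit, of length at least $n$. This settles case (a). In case (b), the orbits of either factor $A_n$ on this set have a common length of at least $n$, so both factors are transitive. Commuting transitive groups are regular, which gives $n!/2<2n$, a contradiction. ∎

**Lemma 5.3.** *Let $\Gamma\le\operatorname{Sym}(\Omega)$ with $\Omega$ finite, and let $\gamma\in\Gamma$ satisfy $\gamma^2=1$. Let $\pi:\Gamma\to G$ be a homomorphism with $\pi(\Gamma)\supseteq T$ and $\pi(\gamma)=c$.*

1. *$|\Omega|\ge d$, and $\gamma$ has at least $s$ cycles of length $2$.*
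2. *In case (a) with $2s<n$, suppose that $\Gamma$ is transitive, $\gamma$ has no fixed point and $|\Omega|<2n$. Then $(n,s)$ is $(5,1)$ or $(6,1)$.*

*Proof.* (1) The first claim is Lemma 5.2. For the second, replace $\Gamma$ by a minimal subgroup that contains $\gamma$ and maps onto $T\langle c\rangle$, and let $\Gamma_0$ be the kernel. Then $T\langle c\rangle$ permutes the orbits of $\Gamma_0$.

If $T$ does so non-trivially, Lemma 5.1 shows that $\gamma$ exchanges at least $s$ pairs of these orbits, and we are done.

Otherwise, let $y$ be any fixed point of $\gamma$. Its $\Gamma_0$-orbit is preserved by $T$ and by $c$, so $\Gamma=\Gamma_0\Gamma_y$. Minimality gives $\Gamma_y=\Gamma$. Thus $\Gamma$ acts faithfully on the points moved by $\gamma$, and by Lemma 5.2 there are at least $d\ge2s$ of them.

(2) The number $|\Omega|$ is even, so $n\le|\Omega|\le2n-2$. The group $\Gamma$ is primitive. Otherwise it would lie in $S_a\wr S_b$ with $a,b<n$, and could not have the composition factor $A_n$.

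Let $n\ge7$. Every proper subgroup of $A_n$ of index at most $2n-2$ is a point stabiliser [4, Theorem 5.2A]. So the copy of $A_n$ in Lemma 5.2 acts naturally, and $\Gamma$ contains a $3$-cycle. A primitive group with a $3$-cycle contains the alternating group [4, Theorem 3.3A]. Hence $|\Omega|=n$, and $\pi$ is induced by a bijection of the points. But $c$ has a fixed point and $\gamma$ has none.

For $n=5,6$ we use the list of primitive groups of degrees $6$, $8$ and $10$ [16]. It shows that $\pi$ is injective, and that $\Gamma$ is $A_5$ or $S_5$ on six points, or $A_6$ or $S_6$ on six points or on the ten partitions of six points into two triples. Every involution preserves one of these partitions, which excludes degree $10$. On six points, involutions of $A_5$ have fixed points, so $s=1$ if $n=5$. If $n=6$, then $c$ is the image of a triple transposition under an automorphism of $S_6$, and $2s<6$ leaves $s=1$. ∎

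### 5.2 Proof of the Classification

**Proposition 5.4.** *Let $\mathcal B$ be finite or countable, and fix an elementary problem outside $\sigma(\mathcal B)$. Every countable subfield of $\mathbb R$ lies in a subfield that is closed for the models of $\mathcal B$ and does not solve this problem.*

*Proof.* Choose an instance, monic if it is a polynomial, whose real coordinates are algebraically independent over the given field. Adjoin them to obtain $F_0$. Let $f$ be the real polynomial of the instance: $g\bar g$ for a complex polynomial $g$, and the reduced characteristic polynomial for a quaternionic matrix. Let $E$ be its splitting field over $F_0$.

*The cubic problems.* Here the Galois group is $S_3$. If $\mathsf P(3,0)\notin\sigma(\mathcal B)$, all the classes consist of polynomials of degree at most $2$, and the Euclidean closure of $F_0$ will do. If $\mathsf P(3,1)\notin\sigma(\mathcal B)$, the models are among $\mathsf R(N,0)$, $\mathsf R(2,1)$, and $\mathsf C(N)$ and $\mathsf H(N)$ with $N\le2$. Take the field $k_\infty$ of Theorem A for $k=F_0$. It is closed for all these models, by (F1). It does not solve the instance, because $c\ne1$ and $O_2(S_3)=1$.

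*The other problems.* The Galois group and complex conjugation are of kind (a) for $\mathsf P(n,s)$ and of kind (b) for $\mathsf C(n)$. For $\mathsf H(m)$ they are of kind (a) with $n=2m$ and $s=m\ge4$, because the matrix becomes a generic matrix of order $2m$ over $F_0(i)$.

We build real fields $F_0\subseteq F_1\subseteq\cdots$ whose union is closed. At each step, $u$ is an irreducible factor over $F_j$ of one of the following: $x^2-a$ with $a>0$, a real polynomial in one of the classes, or $g\bar g$ with $g$ in a class $\mathsf C(N)$. If $L$ is the splitting field of $u$, put $F_{j+1}=L(i)\cap\mathbb R$. The fields are countable, so we can arrange that every such polynomial is eventually split.

Suppose that the union solves the instance. The groups $G_j=\operatorname{Gal}(EF_j/F_j)$ all contain $c$, and they decrease from $G$ to $\langle c\rangle$. Take the step at which $G_j\supseteq T$ and $G_{j+1}\not\supseteq T$.

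The subgroup $\operatorname{Gal}(EL/L)$ is normal in $G_j$. If it contained the perfect group $T$, so would its subgroup $\operatorname{Gal}(EL(i)/L(i))$ of index at most $2$, and hence so would $G_{j+1}$. It is therefore trivial, and $E\subseteq L$. Restriction maps $\Gamma=\operatorname{Gal}(L/F_j)$ onto $G_j$, and takes complex conjugation $\gamma$ to $c$. We apply Lemma 5.3 to the roots $\Omega$ of $u$; in particular, $u$ is not quadratic.

- If $u$ comes from $\mathsf R(N,Q)$, then $d\le N$ and $s\le Q$.
- If it comes from $\mathsf C(N)$, each non-abelian composition factor of $\Gamma$ is a quotient of a subgroup of $S_N$, so $n\le N$.
- If it comes from $\mathsf H(N)$ and has a real root, it is a repeated factor, so $d\le N$.
- If it comes from $\mathsf H(N)$ and has no real root, then $d\le2N$. For $\mathsf P(n,s)$, Lemma 5.3(2) shows in addition that $n\le N$, or that $(n,s)$ is $(5,1)$ or $(6,1)$ and $N\ge3$.

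In each case Table 2 puts the problem in $\sigma(\mathcal B)$, a contradiction. ∎

*Proof of Theorem B.* Let $\sigma(A)\subseteq\sigma(\mathcal B)$. Since $\sigma(A)$ is finite, we may assume that $\mathcal B$ is finite. By Propositions 2.3 and 4.2, a Euclidean subfield of $\mathbb R$ that contains the constants and solves $\mathcal B$ solves $\sigma(\mathcal B)$, and hence $A$. Lemma 2.4 gives a reduction without auto-limits.

Conversely, suppose that a program reduces $A$ to $\mathcal B$, and that some problem in $\sigma(A)$ is not in $\sigma(\mathcal B)$. Apply Proposition 5.4 to the field generated by the constants of $A$, of $\mathcal B$ and of the program. The resulting field solves $A$ by Proposition 3.2. By Propositions 2.3 and 4.2 it then solves that problem, a contradiction. ∎

*Proof of Corollary 1.3.* Part (1) holds because $\sigma(A)$ depends only on the factors.

For (2), the signatures $(2,2)$ and $(3,3)$ have the same sets $\sigma$ as $(3,1)$ and $(4,2)$ respectively. In the other cases the smaller Witt indices miss $\mathsf P(3,1)$ if $q=1$, $\mathsf P(n,q)$ if $4\le2q<n$, and $\mathsf H(q)$ if $n=2q\ge8$.

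For (3) and (4), Table 2 shows that $N\ge2n$ suffices. It is forced by $\mathsf C(n)$ in (3), and in (4) by $\mathsf H(n)$ if $n\ge4$ and by $\mathsf P(6,1)$ if $n=3$. ∎

## 6 Approximate Reductions

A bounded program can locate a root to any relative accuracy once it knows its order of magnitude. This section shows that finding orders of magnitude takes exactly square roots and the real $p$-th roots for the odd primes $p\le\nu$.

**Lemma 6.1.** *Let $p$ be an odd prime. If a polynomial $y^ah(y^p)$ in the class of a model has a non-zero root, then $p\le\nu$.*

*Proof.* Multiplying that root by the $p$-th roots of unity gives a set $O$ of $p$ roots of equal multiplicity, at most one of which is real. This settles $\mathsf R(N,Q)$ and $\mathsf C(N)$. For $\mathsf H(N)$, either $O$ and $\bar O$ are disjoint, or $O=\bar O$ contains a real root, whose multiplicity is even. In both cases $2p\le2N$. ∎

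**Lemma 6.2.** *For each odd prime $p\le\nu(A)$ there is a Hermitian $H(t)=H_0+tH_1\in A$ whose non-zero eigenvalues, for $t>0$, are the roots of $x^p-t$.*

*Proof.* The matrix of order $p$ with ones on the superdiagonal and $t$ in the lower left corner has characteristic polynomial $x^p-t$. It is Toeplitz, so it is self-adjoint for the antidiagonal form, which has signature $(\frac{p+1}2,\frac{p-1}2)$.

Choose a factor with $p\le\nu$. After padding with zeros and a constant change of basis, our matrix is Hermitian in a subalgebra $M_{n,\eta}(\mathbb R)$ of that factor. Here we use $p\le\min(n,2q+1)$ for the signature types and the free choice of $\eta$ for the others. Lift its two coefficients to Hermitian elements of $A$ that vanish in the other factors. ∎

**Lemma 6.3.** *For each model there are a constant $C$ and a bounded program, using real $p$-th roots for odd primes $p\le\nu$, with the following property. From any $g=\sum g_jy^j$ in the class it computes a list of positive numbers such that the modulus of every non-zero root is within a factor $C$ of one of them.*

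*Proof.* For a set $J$ of at least two exponents, let $\ell(J)$ be the greatest common divisor of its differences. Call $J$ *admissible* if every odd prime factor of $\ell(J)$ is at most $\nu$.

Consider the polynomials of the class that have $\max_j|g_j|=1$ and a root on the unit circle. They form a compact set, since non-real roots persist under small perturbations. By Lemma 6.1 each has admissible support. So the continuous function
$$\max_{J\text{ admissible}}\ \min_{j\in J}|g_j|$$
is at least some $\kappa>0$ on this set.

For each admissible $J$, put $j_0=\min J$ and fix integers $m_j$ with $\sum_{j\in J}m_j(j-j_0)=\ell(J)$. If $g_j\ne0$ for all $j\in J$, the program lists
$$\rho_J=\Bigl(\prod_{j\in J}|g_{j_0}/g_j|^{m_j}\Bigr)^{1/\ell(J)} .$$

Let $\rho$ be the modulus of a non-zero root. A positive multiple of $g(\rho y)$ lies in the compact set. So for some admissible $J$, each $|g_{j_0}/g_j|$ with $j\in J$ is within a factor $1/\kappa$ of $\rho^{j-j_0}$. Then $\rho_J$ is within a fixed factor of $\rho$. ∎

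*Proof of Theorem C.* (1)⇒(2). For an odd prime $p\le\nu(B)$, one call on the element of Lemma 6.2 gives $t^{1/p}$, by Lemma 2.2(1). So Lemma 6.3 can be applied to the polynomial that Lemma 2.1 gives for each factor of $A$.

For each listed $\rho$, form the grid of mesh $\delta\rho/(2C)$ in the disc of radius $2C\rho$, and include the point $0$. The number of these points is bounded, and every eigenvalue $\lambda$ is within $\delta|\lambda|$ of one of them. Keep the points that are this close to an eigenvalue. By quantifier elimination, each test takes a bounded number of operations.

(2)⇒(3). Take $\delta=1/2$ and return the largest modulus in the list.

(3)⇒(1). Suppose that $\nu(B)<p\le\nu(A)$ for an odd prime $p$. Let $F\subset\mathbb R\{\{\varepsilon\}\}$ consist of the series whose exponents have denominators prime to $p$. This field is Euclidean, and we claim that it is closed for the models of $B$.

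Otherwise a root of a polynomial $g$ of one of these classes, over $F(i)$, has a first non-zero term $a\varepsilon^r$ in which $p$ divides the denominator of $r$. In the notation of Lemma 3.1, $g(\mu+x)$ has coefficients in $F(i)$. So the exponents of $y$ that occur in $g_0$ are congruent modulo $p$, and the same holds for $g_0\bar g_0$. Lemmas 3.1 and 6.1 give $p\le\nu(B)$, a contradiction.

The correctness of a bounded program, for all inputs and all valid answers, is a first-order statement. It therefore holds over $\mathbb R\{\{\varepsilon\}\}$. Run the program on the element $H(\varepsilon)\in A$ of Lemma 6.2, answering the calls in $F$ by Proposition 2.3. The output lies in $F$ and is within a real constant factor of $\varepsilon^{1/p}$. No element of $F$ has order $1/p$, so this is impossible. ∎

## 7 Conclusion and Future Work

### 7.1 Summary of Contributions

The decompositions that $*$-algebras unify fall into infinitely many classes under finite reductions. The class of an algebra is the set $\sigma(A)$, which is read from the vertices of its quiver with their sizes and signatures (Theorem B). Auto-limits merge no classes. For symmetric eigensolvers the criterion extends to individual polynomials (Theorem A). For bounded approximate reductions, only the odd primes up to $\nu(A)$ matter (Theorem C).

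### 7.2 Limitations and Open Problems

- *Cost and rounding.* All arithmetic is exact, and the reductions of Theorem B are obtained by enumeration. We make no claim about their cost or numerical stability.
- *Individual polynomials.* Theorem B compares whole problems. We have no criterion as simple as Theorem A for the polynomials that solvers of a given positive Witt index can split.
- *Positive polynomials.* For $m\ge4$, we do not know whether $\mathsf H(m)$ alone splits every real polynomial of degree $2m$ without real roots. The classification does not depend on this, because the additional hypothesis of Lemma 4.1 holds wherever the lemma is used.

## Bibliography

1. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.
2. T. C. Burness and R. M. Guralnick. Fixed point ratios for finite primitive groups and applications. *Advances in Mathematics*, 411:108778, 2022.
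3. M. J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.
4. J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
5. B. Farb and J. Wolfson. Resolvent degree, Hilbert's 13th problem and geometry. *L'Enseignement Mathématique*, 65:303–376, 2019.
6. M. Fiedler. Expressing a polynomial as the characteristic polynomial of a symmetric matrix. *Linear Algebra and its Applications*, 141:265–270, 1990.
7. A. M. Gleason. Angle trisection, the heptagon, and the triskaidecagon. *American Mathematical Monthly*, 95:185–194, 1988.
8. I. Gohberg, P. Lancaster and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.
9. R. Gutin. *Automating the Derivation of Advanced Algorithms in Numerical Linear Algebra using Associative Algebras with Involution*. PhD thesis, Imperial College London. arXiv:2611.14831, 2026.
10. R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.
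11. I. M. Isaacs. Solution of polynomials by real radicals. *American Mathematical Monthly*, 92:571–575, 1985.
12. I. M. Isaacs. *Finite Group Theory*. American Mathematical Society, 2008.
13. T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1995.
14. M.-A. Knus, A. Merkurjev, M. Rost and J.-P. Tignol. *The Book of Involutions*. American Mathematical Society, 1998.
15. L. G. Kovács and C. E. Praeger. On minimal faithful permutation representations of finite groups. *Bulletin of the Australian Mathematical Society*, 62:311–317, 2000.
16. C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, pages 169–183. Pergamon, 1970.
17. L. N. Trefethen and D. Bau. *Numerical Linear Algebra*. SIAM, 1997.
18. F. Zhang. Quaternions and matrices of quaternions. *Linear Algebra and its Applications*, 251:21–57, 1997.
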